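# A square root law for parallel variational Bayes under bounded differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of parallel computation are needed to solve the mean field equations of variational Bayesian approximation in dimension $N$, with an average Kullback–Leibler residual $\varepsilon$ per coordinate. No convexity is assumed. The log-likelihood has bounded differences, and one round gives polynomially many of its values, or of its integrals with inverse polynomial precision. For finite alphabets and $C\ln N/N\le\varepsilon\le N^{-\gamma}$, with $\gamma>0$ fixed, we prove that the answer is $\sqrt{N/(\varepsilon\ln N)}$ up to constant factors. The same expression holds up to a factor $N^{o(1)}$ when the upper restriction is relaxed to $\varepsilon=o(1/\ln N)$. The upper bound is reached by an exponentiated gradient algorithm which recycles its samples. The lower bound applies to every randomized algorithm. It shows that, at accuracy $1/\ln^2N$, the algorithm of Fraysse and Rodet has the best possible exponent of $N$.

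**keywords:** variational Bayesian approximation, exponentiated gradient, parallel complexity, oracle lower bounds, large dimensional inverse problems

## 1. Introduction

In a large inverse problem the posterior distribution can rarely be handled directly. The variational Bayesian approach replaces it by a separable distribution, whose $N$ factors solve a system of coupled equations, the mean field equations [12]. The classical solver treats these equations one at a time. Each update must wait for the previous one, which is a serious obstacle when $N$ is the number of pixels of an image.

Fraysse and Rodet [11] proposed to move all the factors together, by an exponentiated gradient step in the space of measures. They observed large gains in computing time. Their update was later given a memory [18] and is still used in imaging [17]. This raises a basic question. How much can simultaneous updates gain over successive ones? In particular, could a better step size, a longer memory or second order information make the number of iterations independent of $N$?

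Most known convergence rates assume log-concavity or a contraction property, see [1, 3, 6, 13]. Outside such assumptions the undamped parallel iteration can be unstable [16], and the step size must be controlled [2]. The closest general result comes from game theory. Cen, Chen and Chi [9] showed that the same iteration approaches an equilibrium of an entropy regularized potential game in a number of steps of order at most $\sqrt N$, the other parameters being fixed.

On the side of lower bounds, the parallel complexity of convex minimization has been studied since Nemirovski [15], see [5]. For stationary points of nonconvex functions the standard tool is the chain construction of Carmon, Duchi, Hinder and Sidford [7], see [19] for parallel algorithms. A Lipschitz constraint limits the length of such chains. For instance, the recent bound of Liu [14] for weakly convex functions saturates at a power of the ratio between the Lipschitz constant and the tolerance. We are not aware of an earlier lower bound showing that the factor $\sqrt N$ is necessary for the mean field equations.

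We work with log-likelihoods which change by a bounded amount when one coordinate changes, and which are known through evaluations. For this class, $O(N/\varepsilon)$ well chosen successive updates give an average residual $\varepsilon$. We show that the parallel complexity is essentially the square root of this number.

Our main contribution is the lower bound. With $Q$ evaluations per round, integrals being known up to $1/Q$, every algorithm needs at least a constant times $\sqrt{N/(\varepsilon\ln Q)}$ rounds, provided that $Q\ge N$ and $1000\ln Q/N\le\varepsilon\le N^{-\gamma}$. Only a factor $N^{o(1)}$ is lost for larger $\varepsilon=o(1/\ln N)$. A chain of the type of [7], with one block of coordinates per link, has only $O(1/\varepsilon)$ links. We arrange the blocks as the wheels of an odometer, so that each block is reused many times while the influence of each coordinate stays bounded.

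The second contribution is a matching algorithm for finite alphabets and $Q\ge N^{32}$. It performs many exponentiated gradient steps on one set of evaluations, by importance weighting. Recycling samples in this way is a known idea in parallel convex optimization [8] and in variational inference [20]. We show that it gives the optimal number of rounds here.

Section 2 states the main theorem and proves the lower bound. Section 3 analyzes the algorithms, and Section 4 applies the results to inverse problems. Section 5 concludes, and one technical lemma is proved in the Appendix.

## 2. Parallel optimization over separable measures

### 2.1. Preliminaries

Let $p=\bigotimes_{i=1}^Np_i$ be a prior on a product space $\mathcal X=\prod_i\mathcal X_i$, with $N\ge2$. Let $f:\mathcal X\to\mathbb R$ be a bounded measurable log-likelihood, so that the posterior is proportional to $e^fp$. The negative free energy of a separable probability measure $q=\bigotimes_iq_i$ is
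$$F(q)=\int f\,\mathrm dq-\sum_{i=1}^N\mathcal{KL}(q_i\|p_i).$$
Define
$$f_i^q(x_i)=\int f(\boldsymbol x)\prod_{j\ne i}q_j(\mathrm dx_j),\qquad q_i^r\propto e^{f_i^q}p_i .$$
The mean field equations are $q_i=q_i^r$ for every $i$. Replacing the single factor $q_i$ by $q_i^r$ increases $F$ by exactly $\mathcal{KL}(q_i\|q_i^r)$. We therefore measure the residual by
$$\Gamma(q)=\sum_{i=1}^N\mathcal{KL}(q_i\|q_i^r),$$
and we call $q$ an *$\varepsilon$-solution* if $\Gamma(q)\le\varepsilon N$.

**Remark 1.** The convergence theorem of [11] is stated for concave problems. Separable measures do not form a convex set, and in general the iteration need not reach a maximizer of $F$. For instance, take $f=2x_1x_2$ and the uniform prior on $\{-1,1\}^2$. The prior solves the mean field equations, but giving both factors a small mean $m$ increases $F$ by $m^2+O(m^4)$. This is why our target is the system of equations.

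We now specify the algorithms. An algorithm knows the prior and may use randomness and unlimited computation. It learns about $f$ in *rounds*. In one round it submits at most $Q$ probability measures $\mu$ on $\mathcal X$, and then receives for each of them a number within $1/Q$ of $\int f\,\mathrm d\mu$. The answer is exact when $\mu$ is a Dirac mass. The algorithm must succeed for every choice of admissible answers.

On alphabets with at most $N$ letters, $N^2$ queries give all the functions $f_i^q$. Polynomially many give the second derivatives of $F$, or its values on a fine grid of step sizes. The model thus contains finite precision versions of the alternate algorithm, of the methods of [11, 18] and of Newton's method, together with their Monte Carlo variants.

### 2.2. Statement of the main result

**Hypothesis 1.** *There is $\beta>0$ such that $|f(\boldsymbol x)-f(\boldsymbol x')|\le\beta$ whenever $\boldsymbol x$ and $\boldsymbol x'$ differ in only one coordinate.*

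Under this hypothesis
$$\sup F-F(p)\le\beta N.\tag{2.1}$$
As long as $q$ is not an $\varepsilon$-solution, the best single update gains more than $\varepsilon$. Hence $\beta N/\varepsilon$ successive updates are enough.

Let $\mathcal R(N,\varepsilon,Q)$ be the least number of rounds in which some algorithm returns an $\varepsilon$-solution with probability at least $2/3$. We require this for every separable prior on alphabets of at most $N$ letters and every $f$ satisfying Hypothesis 1 with $\beta=1$.

**Theorem 2.1.**

*(i) Let $Q\ge N$, let $D\ge1$ be an integer, and assume that*
$$\frac{1000\ln Q}{N}\le\varepsilon\le\frac1{4000\,D\,N^{1/(2D)}}.\tag{2.2}$$
*Then*
$$\mathcal R(N,\varepsilon,Q)\ge10^{-6}\,14^{-D}\sqrt{\frac N{\varepsilon\ln Q}}.\tag{2.3}$$
*This bound already holds for the uniform prior on $\{-1,1\}^N$.*

*(ii) There is an absolute constant $C$ such that, for $N\ge C$, $Q\ge N^{32}$ and $1/N\le\varepsilon\le1$,*
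$$\mathcal R(N,\varepsilon,Q)\le1+C\sqrt{\frac N{\varepsilon\ln Q}}.$$

**Corollary 2.2.** *Fix $a\ge32$ and let $Q=N^a$. In (a) and (b), let $N\to\infty$ with $\varepsilon\ge1000\,a\ln N/N$.*

*(a) If $\varepsilon\le N^{-\gamma}$ for a fixed $\gamma>0$, then $\mathcal R\asymp\sqrt{N/(\varepsilon\ln N)}$, with constants depending only on $a$ and $\gamma$.*

*(b) If $\varepsilon\ln N\to0$, then $\mathcal R=N^{-o(1)}\sqrt{N/\varepsilon}$.*

*(c) There is $c>0$ such that $\sup_N\mathcal R(N,\varepsilon,N^a)\ge e^{c/\varepsilon}$ for all small enough $\varepsilon$. In particular, no bound can be both independent of $N$ and polynomial in $1/\varepsilon$.*

*Proof.* For (a), take $D=\lceil1/\gamma\rceil$.

For (b), fix $\tau>0$ and take $D=\lceil\tau\ln N\rceil$. Then $N^{1/(2D)}\le e^{1/(2\tau)}$, so (2.2) holds for large $N$. Moreover $14^{-D}\ge N^{-2.7\tau}/14$, and $\tau$ is arbitrary.

For (c), take $\tau=1/10$ and $N=\lfloor e^{c'/\varepsilon}\rfloor$, with $c'$ a small constant. For small $\varepsilon$, (2.2) holds and the right side of (2.3) exceeds $N^{1/5}$. □

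Part (ii) of the theorem is proved in Section 3.2.

### 2.3. Proof of Theorem 2.1 (i)

The hard log-likelihood depends on the correlations of $\boldsymbol x$ with $T$ secret sign vectors. Each vector is supported on a block of coordinates, called a register. We show that a round reveals at most one new vector, and that the mean field equations fail on some register as long as the last vector is unknown.

For this failure to count, a register must contain at least of the order of $\varepsilon N$ coordinates. There are thus far fewer registers than vectors, and we organize them in levels. The contents of the higher levels decide which secret vectors are compared with the lower ones.

**Parameters.** Set
$$P=\Big\lfloor\frac1{4000\varepsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac N{2P}\Big\rfloor,\qquad u=4\sqrt{n\ln Q},\qquad A=\frac n{240u}=\frac1{960}\sqrt{\frac n{\ln Q}} .$$
By (2.2) we have $P\ge1$ and $n\ge1000\varepsilon N\ge10^6\ln Q$. In particular $1\le A\le\sqrt n$ and $N\ge10^6$.

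If $A\ge14^D$, put $D_0=D$ and $K=\lfloor A^{1/D}/7\rfloor$. Otherwise put $D_0=0$ and $K=2$. In both cases $K\ge2$ and
$$(7K)^{D_0}\le A,\qquad K^{D_0}\ge14^{-D}A,\qquad D_0(K-1)\le P.\tag{2.4}$$
The last inequality holds because its left side is an integer not larger than $DN^{1/(2D)}\le1/(4000\varepsilon)$.

**The tree.** Consider an ordered tree whose root has level $D_0+1$ and has $P+1$ children. The nodes of levels $1,\dots,D_0$ have $K$ children each. The leaves, of level $0$, are numbered $0,\dots,T$ from left to right. Since $T+1=(P+1)K^{D_0}$, we get from (2.4)
$$10^{-6}\,14^{-D}\sqrt{\frac N{\varepsilon\ln Q}}\le\frac{14^{-D}A}{8000\,\varepsilon}\le T\le2PA\le N.\tag{2.5}$$

Let $1\le t\le T$, and let $b$ be the lowest common ancestor of the leaves $t-1$ and $t$. Denote its children by $b_0,b_1,\dots$. The two leaves descend from consecutive children $b_{i-1}$ and $b_i$. We call $t$ the *$i$-th gate of $b$*. If $b$ has level $j$, we say that this gate has level $j$ and *type* $(j,i)$.

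There are $P+D_0(K-1)\le2P$ types. We may therefore assign to them disjoint sets of $n$ coordinates, the *registers*. Let $I_t$ be the register of the type of $t$. Draw independent uniform vectors $v_t\in\{-1,1\}^{I_t}$ and set
$$z_t(\boldsymbol x)=\sum_{l\in I_t}v_{t,l}\,x_l,\qquad 1\le t\le T.$$

**The log-likelihood.** Write $[s]_a^b$ for the projection of $s\in\mathbb R$ onto $[a,b]$. Let $h_j=3u(7K)^j$ for $0\le j\le D_0$. For $1\le j\le D_0+1$, let $r_j=3u+2h_{j-1}$ and
$$\lambda(s)=[s]_{-3u}^{3u},\qquad\sigma_j(s)=\Big[\frac{|s|-3u}{2h_{j-1}}\Big]_0^1,\qquad\theta_j(s)=2\,\mathrm{sign}(s)\,\big[|s|-u\big]_0^{r_j+u}.$$
Thus $\sigma_j=0$ for $|s|\le3u$ and $\sigma_j=1$ for $|s|\ge r_j$. The function $\theta_j$ is nondecreasing, vanishes for $|s|\le u$, and has slope $2$ for $u<|s|<r_j+2u$. As $h_{j-1}\ge3u$, we have
$$|\theta_j|\le8u+4h_{j-1}\le7h_{j-1},\qquad r_j+u\le4h_{D_0}\le12uA=\frac n{20}.\tag{2.6}$$

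We attach a function $g_b$ of $z\in\mathbb R^T$ to each node $b$. For $1\le t\le T$ the leaf $t-1$ carries $\lambda(z_t)$, and the leaf $T$ carries $0$. If $b$ has level $j\ge1$, gates $t_1,\dots,t_\nu$ and children $b_0,\dots,b_\nu$, then
$$g_b=\sum_{i=1}^\nu\theta_j(z_{t_i})+\sum_{i=0}^\nu\omega_i\,g_{b_i},\qquad\omega_i=s_1\cdots s_i\,(1-s_{i+1}),\tag{2.7}$$
where $s_i=\sigma_j(z_{t_i})$ and $s_{\nu+1}=0$. The weights $\omega_i$ are nonnegative and sum to one. Let $g$ be the function of the root, and define
$$f(\boldsymbol x)=\tfrac18\,g(z(\boldsymbol x)).$$
By (2.6) and induction, $|g_b|\le h_j$ for every node of level $j\le D_0$. Hence $|g|\le(7P+1)h_{D_0}\le N$.

Two formulas will be used repeatedly. Let $W_b$ be the product of the weights on the path from the root to $b$. Unfolding (2.7) down to level $j\geq 1$ gives
$$g=G_j+\sum_{b\text{ of level }j}W_b\,g_b,\qquad W_b\ge0,\qquad\sum_{b\text{ of level }j}W_b=1,\tag{2.8}$$
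where $G_j$ and the $W_b$ depend only on gates of level greater than $j$.

Next, let $t$ be the $i$-th gate of a node $b$ of level $j$. The variable $z_t$ occurs in the construction only through $\theta_j(z_t)$, through $s_i$, and in the leaf $t-1$. All three occurrences are inside $g_b$. Except at finitely many values of $z_t$,
$$\frac{\partial g_b}{\partial z_t}=\theta_j'(z_t)+\Delta\,\sigma_j'(z_t)+w\,\lambda'(z_t),\qquad|\Delta\,\sigma_j'(z_t)|\le1,\quad0\le w\le1.\tag{2.9}$$
Here $w$ is the product of the weights from $b$ to the leaf $t-1$, and $\Delta$ is the derivative of the second sum in (2.7) with respect to $s_i$. That sum is affine in $s_i\in[0,1]$ and stays in $[-h_{j-1},h_{j-1}]$. Therefore $|\Delta|\le2h_{j-1}$, which gives the bound in (2.9).

**Lemma 2.3.** *For every choice of the vectors $v_t$, the function $f$ satisfies Hypothesis 1 with $\beta=1$.*

*Proof.* Coordinates outside the registers have no effect. Flip a coordinate of the register of type $(j,i)$. This changes $z_t$ by $\pm2$ for the $i$-th gate of each node of level $j$, and changes no other variable. In (2.8), $G_j$ and the $W_b$ stay the same. Each $g_b$ involves exactly one of the modified variables, and is $4$-Lipschitz in it by (2.9). Hence $g$ changes by at most $8$. □

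**Lemma 2.4.** *If $|z_s|\le u$ for every $s\ge t$, then $g(z)=g(z_1,\dots,z_t,0,\dots,0)$.*

*Proof.* The functions $\theta_j$ and $\sigma_j$ vanish on $[-u,u]$. Thus all the $\theta$ terms and all the weights agree at the two points. It remains to consider the terms $\lambda(z_s)$ with $s>t$, carried by the leaves $s-1$.

The gate $s-1$ is the $i$-th gate of some node $b$ of level $j$, and the leaf $s-1$ descends from $b_i$. The weight of this leaf therefore contains the factor $\sigma_j(z_{s-1})$. This factor is zero because $s-1\ge t$. □

**Lemma 2.5.** *Let $\bar z\in\mathbb R^T$ satisfy $|\bar z_T|\le u$, and let $\mathcal B=\{z:\|z-\bar z\|_\infty\le u\}$. There are a node $b$ and a gate $t$ of $b$ such that $|\bar z_t|\le n/20$, $W_b=1$ on $\mathcal B$, and $g_b$ has slope at least $1$ in the variable $z_t$ throughout $\mathcal B$.*

*Proof.* Call a gate $t$ of level $j$ *closed* if $|\bar z_t|\le2u$, *open* if $|\bar z_t|\ge r_j+u$, and *ajar* otherwise. On $\mathcal B$, $\sigma_j(z_t)$ equals $0$ for a closed gate and $1$ for an open gate. By (2.6), a gate which is not open satisfies $|\bar z_t|\le n/20$.

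We descend from the root, keeping the property that $W_b=1$ on $\mathcal B$ at the current node $b$.

- If all the gates of $b$ are open, we move to its last child, whose weight is $1$ on $\mathcal B$.
- If the first gate which is not open is $t_i$ and it is closed, we move to $b_{i-1}$, whose weight is $1$ on $\mathcal B$.
- If the first gate $t$ which is not open is ajar, we stop.

In the last case $u<|z_t|<r_j+2u$ on $\mathcal B$. Then $\theta_j'(z_t)=2$, and (2.9) gives a slope of at least $1$.

Suppose now that the descent reaches a leaf. It cannot be the leaf $T$. Indeed, that leaf is entered only if all the gates of its parent are open, and one of them is the closed gate $T$.

So the descent ends at a leaf $t-1$ with $t\le T$. Let $t$ be the $i$-th gate of $b$. The descent went from $b$ to $b_{i-1}$, which is not the last child, so $t$ is closed. On $\mathcal B$ we then have $|z_t|\le3u$ and $w=1$. In (2.9) this gives $\lambda'=1$, $\sigma_j'=0$ and $\theta_j'\ge0$, as required. □

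**Lemma 2.6.** *Let $q$ be a separable measure on $\{-1,1\}^N$ with means $m_l$, and let $\bar z_t=\sum_{l\in I_t}v_{t,l}m_l$. If $|\bar z_T|\le u$, then $\Gamma(q)>\varepsilon N$.*

*Proof.* Let $b$ and $t$ be given by Lemma 2.5, let $j$ be their level, and let $X\sim q$. By Hoeffding's inequality [4] and $u-2\ge u/2$,
$$\mathbb P\big(\|z(X)-\bar z\|_\infty>u-2\big)\le2Te^{-u^2/(8n)}=2TQ^{-2}\le2/N.$$

Fix $l\in I_t$, and let $X^\pm$ be obtained from $X$ by setting its coordinate $l$ to $\pm v_{t,l}$. Outside the event above, both $z(X^+)$ and $z(X^-)$ lie in $\mathcal B$, where $g=G_j+g_b$. Among the variables of this expression only $z_t$ differs between the two points, and $z_t(X^+)-z_t(X^-)=2$. Thus $f(X^+)-f(X^-)\ge1/4$.

On the exceptional event the same difference is at least $-1$, by Lemma 2.3. Taking expectations,
$$v_{t,l}\big(f_l^q(1)-f_l^q(-1)\big)\ge\frac14\Big(1-\frac2N\Big)-\frac2N\ge0.22 .$$
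The mean $m_l^r$ of $q_l^r$ therefore satisfies $v_{t,l}m_l^r\ge\tanh(0.11)\ge1/10$. Since $\bar z_t\le n/20$, we obtain
$$\sum_{l\in I_t}v_{t,l}(m_l^r-m_l)\ge\frac n{20}.$$
The inequalities of Pinsker and Cauchy–Schwarz now give
$$\Gamma(q)\ge\frac12\sum_{l\in I_t}(m_l^r-m_l)^2\ge\frac n{800}>\varepsilon N.\qquad\square$$

**End of the proof.** We use the usual argument for hidden directions, as in [15]. Set
$$f^{[t]}(\boldsymbol x)=\tfrac18\,g\big(z_1(\boldsymbol x),\dots,z_t(\boldsymbol x),0,\dots,0\big).$$
This function depends only on $v_1,\dots,v_t$, and $|f-f^{[t]}|\le N$.

Consider an algorithm with at most $T-1$ rounds. Define its *ideal run* by answering each query $\mu$ of round $t$ with $\int f^{[t]}\,\mathrm d\mu$. In this run, the queries of round $t$ are independent of $v_t,\dots,v_T$, and the output is independent of $v_T$.

For fixed $\boldsymbol x$, Hoeffding's inequality gives $\mathbb P(|z_s(\boldsymbol x)|>u)\le2Q^{-8}$. By Lemma 2.4, each query $\mu$ of round $t$ thus satisfies
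$$\mathbb E\,\mu\big(f\ne f^{[t]}\big)\le2NQ^{-8}.$$
There are at most $NQ$ queries in total. By Markov's inequality, with probability at least $1-2N^3Q^{-6}$, all of them satisfy $\mu(f\ne f^{[t]})\le1/(NQ)$. On this event every ideal answer is within $1/Q$ of the true integral, and is exact for Dirac masses.

The output also satisfies $|\bar z_T|\le u$ with probability at least $1-2Q^{-8}$. By Lemma 2.6, it is then not an $\varepsilon$-solution.

Finally, consider the oracle which gives the ideal answer when it is admissible, and the true integral otherwise. On the two events above, the real run coincides with the ideal run and fails. The failure probability, averaged over the $v_t$, is at least $1-4N^{-3}$. The same bound then holds for some fixed choice of these vectors. Hence $\mathcal R\ge T$, and (2.5) gives (2.3). □

## 3. Exponentiated gradient algorithms

### 3.1. The algorithm of Fraysse and Rodet

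In this subsection the spaces $\mathcal X_i$ are arbitrary. We identify $q_i$ with its density with respect to $p_i$, and we write $\mathrm{osc}\,\varphi=\sup\varphi-\inf\varphi$. For the applications it is useful to record how many unknowns enter each measurement.

**Hypothesis 2.** *The function $f$ is a finite sum $\sum_af_a$. Each $f_a$ depends on a set $S_a$ of at most $d$ coordinates and satisfies Hypothesis 1 with a constant $\beta_a$. Moreover $\sum_{a:\,i\in S_a}\beta_a\le\beta$ for every $i$.*

Hypothesis 2 implies Hypothesis 1, and Hypothesis 1 implies Hypothesis 2 with $d=N$. Set
$$\alpha=\frac1{2+\beta\sqrt d},\qquad\kappa=e^{2\beta+4},$$
and let $\Omega_\beta$ be the set of separable $q$ such that $\mathrm{osc}\ln q_i\le\beta+2$ for every $i$.

**Algorithm 1** Exponentiated gradient [11]

1. Initialize $q=p$.
2. Compute $q_i^r$ for every $i$, and define $q^{(s)}_i\propto q_i^{1-s}(q_i^r)^s$.
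3. Take $s=\alpha$, or take for $s$ a maximizer of $F(q^{(s)})$ over $[0,1]$.
4. Replace $q$ by $q^{(s)}$ and return to step 2.

The next lemma describes one step, possibly computed with errors. Its ascent inequality adapts the argument of Cen, Chen and Chi [9]. The proof is in Appendix 6.1.

**Lemma 3.1.** *Assume Hypothesis 2. Let $q\in\Omega_\beta$ and $0\le\eta\le1$. Let $\hat f_i$ satisfy $|\hat f_i-f_i^q-c_i|\le\eta$ for some constants $c_i$. Define*
$$q_i'\propto q_i^{1-\alpha}e^{\alpha\hat f_i},\qquad J=\mathcal{KL}(q\|q')+\mathcal{KL}(q'\|q).\tag{3.1}$$
*Then $q'\in\Omega_\beta$, and*
$$F(q')-F(q)\ge\frac J{2\alpha}-\eta\sqrt{NJ},\qquad\sqrt{\Gamma(q)}\le\kappa\Big(\frac{\sqrt J}\alpha+\eta\sqrt N\Big).\tag{3.2}$$

**Proposition 3.2.** *Under Hypothesis 2, at most $2\kappa^2\beta(2+\beta\sqrt d)/\varepsilon$ iterates of Algorithm 1 fail to be $\varepsilon$-solutions.*

*Proof.* Any step in $[0,1]$ preserves the bound $\mathrm{osc}\ln q_i\le\beta$. By (3.2) with $\eta=0$, the step $\alpha$ increases $F$ by at least $\alpha\Gamma(q)/(2\kappa^2)$. The optimal step does at least as well. We conclude by (2.1). □

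Take $\beta=1$, $d=N$ and $\varepsilon=1/\ln^2N$. Algorithm 1 then needs $O(\sqrt N\ln^2N)$ iterations. By Corollary 2.2 (b), every algorithm with polynomially many queries per round needs $N^{1/2-o(1)}$ rounds. In the worst case, memory and second order information cannot improve the exponent.

### 3.2. Recycling the samples

We now prove Theorem 2.1 (ii). Assume Hypothesis 1 and take $d=N$. The alphabets have at most $N$ letters, all of positive prior mass without loss of generality.

Let $X^1,\dots,X^L$ be a batch drawn from a separable measure $\bar q$. For another separable measure $q$, set
$$\hat f_i(\xi)=\frac1L\sum_{l=1}^L\frac{q(X^l)}{\bar q(X^l)}\Big(f(X^l_{i\to\xi})-f(X^l)\Big),\qquad\xi\in\mathcal X_i,\tag{3.3}$$
where $X_{i\to\xi}$ is $X$ with its coordinate $i$ replaced by $\xi$. The values of $f$ in this formula do not depend on $q$, so they can be requested before $q$ is known. We take $L=\lceil\sqrt Q\,\rceil$.

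**Algorithm 2** Exponentiated gradient with recycled samples

1. Initialize $q=p$.
2. *(One round.)* Set $\bar q=q$ and draw $N^2$ independent batches from $\bar q$. Query $f$ at all the points needed in (3.3) for these batches.
3. Using a batch not yet used, compute $\hat f_i$ by (3.3), then $q'$ and $J$ by (3.1).
4. If $\sqrt J\le\alpha\sqrt{\varepsilon N}/(2\kappa)$, return $q$. Otherwise replace $q$ by $q'$.
5. If $\int(q/\bar q)^2\,\mathrm d\bar q\le Q^{1/4}$, go to step 3. Otherwise go to step 2.

The algorithm gives up once step 3 has been executed $N^2$ times in total.

**Theorem 3.3.** *Assume Hypothesis 1, with alphabets of at most $N$ letters. Let $Q\ge N^{32}$, let $1/N\le\varepsilon\le1$, and let $N$ exceed a constant depending on $\beta$. Algorithm 2 makes at most $Q$ point evaluations per round. With probability at least $1-\beta^2/N^2$, it returns an $\varepsilon$-solution within*
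$$1+32\,\beta\,\kappa^{3/2}\sqrt{\frac N{\varepsilon\ln Q}}$$
*rounds.*

*Proof.* A round contains at most $N^4L\le Q$ queries. We first control the estimates, then bound the length of the trajectory, and finally show that each round but the last covers a definite length.

At each execution of step 3, conditionally on the earlier steps, the batch consists of independent draws from $\bar q$. Moreover $\int(q/\bar q)^2\mathrm d\bar q\le Q^{1/4}$. Thus $\hat f_i(\xi)$ has mean $f_i^q(\xi)-\int f\,\mathrm dq$ and variance at most $\beta^2Q^{-1/4}$.

Apply Chebyshev's inequality to the at most $N^2$ pairs $(i,\xi)$ and the at most $N^2$ steps. All the errors are at most $\eta=1/N$, except with probability at most $\beta^2N^6Q^{-1/4}\le\beta^2/N^2$. We work on the event where this holds. Lemma 3.1 then applies at every step.

For $N\ge64\kappa^2$ we have $\eta\sqrt N\le\sqrt{\varepsilon N}/(8\kappa)$. If the algorithm returns $q$, the second inequality of (3.2) gives $\Gamma(q)\le\varepsilon N$. If it moves to $q'$, the first one gives
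$$F(q')-F(q)\ge\frac{\sqrt{\varepsilon N}}{8\kappa}\sqrt J .$$
Summing over the moves and using (2.1), we obtain
$$\sum\sqrt J\le8\kappa\beta\sqrt{N/\varepsilon}.\tag{3.4}$$
Each term exceeds $\alpha\sqrt{\varepsilon N}/(2\kappa)$. There are therefore at most $16\kappa^2\beta/(\alpha\varepsilon)=O_\beta(N^{3/2})$ moves, and for large $N$ the algorithm does not give up.

Consider now the distance $\rho$ defined by
$$\rho(q,q')^2=\sum_i\int\Big(\sqrt{q_i}-\sqrt{q_i'}\Big)^2\mathrm dp_i.$$
The squared Hellinger distance is bounded by the Kullback–Leibler divergence, so each move has length at most $\sqrt J$.

Since $q$ and $\bar q$ belong to $\Omega_\beta$, we have $q_i/\bar q_i\le\kappa$. When step 5 starts a new round,
$$\frac14\ln Q<\sum_i\ln\int\frac{q_i^2}{\bar q_i}\,\mathrm dp_i\le\sum_i\int\frac{(q_i-\bar q_i)^2}{\bar q_i}\,\mathrm dp_i\le(1+\sqrt\kappa)^2\rho(q,\bar q)^2\le4\kappa\,\rho(q,\bar q)^2 .$$
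By the triangle inequality, every round but the last contributes at least $\sqrt{\ln Q/(16\kappa)}$ to the sum (3.4). This gives the stated number of rounds. □

Taking $\beta=1$, and stopping the algorithm if it exceeds this number of rounds, proves Theorem 2.1 (ii).

**Remark 2.** The inner steps of Algorithm 2 are still successive, but they do not evaluate the likelihood. Their total cost is polynomial in $Q$. The count of rounds is the relevant one when the forward model dominates the cost. We have not optimized the exponent $32$, and the constants grow exponentially with $\beta$.

## 4. Application to inverse problems

### 4.1. Linear problems with robust noise models

Let $\boldsymbol y=\boldsymbol H\boldsymbol x+\boldsymbol b$, with an arbitrary separable prior on $[0,1]^N$. The prior may be binary, sparse or multimodal. Assume that the noise components are independent, with an $\ell$-Lipschitz log-density $\varphi$. Laplace, Huber and Student noises are of this kind.

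Then $f=\sum_a\varphi\big(y_a-(\boldsymbol H\boldsymbol x)_a\big)$ satisfies Hypothesis 2. Here $S_a$ is the support of row $a$ of $\boldsymbol H$, and $\beta_a=\ell\max_i|H_{ai}|$.

Consider parallel beam tomography of a square image with $N$ unit pixels and unit detector spacing. A ray meets $O(\sqrt N)$ pixels, and a pixel meets a bounded number of rays per angle. For a fixed number of angles and a fixed noise model, we thus have $\beta=O(1)$ and $d=O(\sqrt N)$. By Proposition 3.2, Algorithm 1 finds an $\varepsilon$-solution in $O(N^{1/4}/\varepsilon)$ iterations, whatever the prior and the data.

### 4.2. Scope of the lower bound

The lower bound concerns likelihoods known through evaluations, and does not exclude faster methods for a given matrix $\boldsymbol H$. However, it does not depend on binary unknowns or on interactions involving all the coordinates.

**Proposition 4.1.**

*(a) The lower bound of Theorem 2.1 (i) holds for every prior on $\mathbb R^N$ whose factors have symmetric densities, in particular for the Student priors of [11].*

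*(b) Let $d\ge 2$ divide $N$, and restrict $f$ to satisfy Hypothesis 2 with $\beta=1$. The lower bound remains true with $(N,Q)$ replaced by $(d,NQ)$ in (2.2) and (2.3).*

*Proof.* (a) Compose the function of Section 2.3 with the coordinatewise sign. Each query is answered through its image by the sign map. This map sends $q_i^r$ to the corresponding update of the binary problem, and it can only decrease divergences. Hence it sends an $\varepsilon$-solution to an $\varepsilon$-solution.

(b) Split the coordinates into $N/d$ blocks. Take the sum over the blocks of one and the same function of Section 2.3, built with parameters $(d,NQ)$. A query is answered through its $N/d$ block marginals, each with precision $1/(NQ)$.

In the ideal run, a union bound shows that the output satisfies $|\bar z_T|\le u$ on all the blocks, except with probability at most $2N(NQ)^{-8}$. By Lemma 2.6 each block then has a residual larger than $\varepsilon d$, so that $\Gamma(q)>\varepsilon N$. □

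## 5. Conclusion

We have determined, up to constant factors, the number of parallel rounds needed to solve the mean field equations for log-likelihoods with bounded differences, on finite alphabets and for $C\ln N/N\le\varepsilon\le N^{-\gamma}$. Up to a logarithm, it is the square root of the classical bound on the number of successive updates. Exponentiated gradient steps reach it, and no method based on evaluations of the likelihood does better.

One regime remains open. When $\varepsilon$ is fixed and $N\to\infty$, our construction runs out of registers and gives only the lower bound $e^{c/\varepsilon}$. We do not know whether the number of rounds still grows as a power of $N$ in that case.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

We have $\mathrm{osc}\,\hat f_i\le\beta+2\eta\le\beta+2$. Up to a constant, $\ln q_i'$ is a convex combination of $\ln q_i$ and $\hat f_i$. Hence $q'\in\Omega_\beta$.

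Let $J_i=\mathcal{KL}(q_i\|q_i')+\mathcal{KL}(q_i'\|q_i)$, so that $J=\sum_iJ_i$. For a set $S$ of coordinates, write $J_S=\sum_{i\in S}J_i$ and let $q_S$ be the corresponding marginal. Pinsker's inequality, applied in both directions, gives
$$\|q_S'-q_S\|_1\le\sqrt{J_S}.\tag{6.1}$$
Put $\psi_i=\hat f_i-\ln q_i$. As $\ln(q_i'/q_i)-\alpha\psi_i$ is constant,
$$\int\psi_i\,\mathrm d(q_i'-q_i)=\frac{J_i}\alpha.\tag{6.2}$$

*First inequality.* From the definition of $F$,
$$F(q')-F(q)=R+\sum_i\Big(\int(f_i^q-\ln q_i)\,\mathrm d(q_i'-q_i)-\mathcal{KL}(q_i'\|q_i)\Big),$$
where
$$R=\int f\,\mathrm d(q'-q)-\sum_i\int f_i^q\,\mathrm d(q_i'-q_i).$$
By (6.1) and (6.2), we deduce
$$F(q')-F(q)\ge R+\frac J\alpha-\eta\sqrt{NJ}-J.$$

The remainder $R$ is linear in $f$, so $R=\sum_aR_a$. Changing the factors indexed by $S_a$ one after the other gives
$$R_a=\sum_{i\in S_a}\int f_a\,\mathrm d\big[(q'_{<i}-q_{<i})\otimes(q_i'-q_i)\otimes q_{>i}\big],$$
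where the indices $<i$ and $>i$ range over $S_a$. The integral in $x_i$ alone is bounded by $\frac12\beta_a\|q_i'-q_i\|_1$. With (6.1) this yields
$$|R_a|\le\frac{\beta_a}2\sum_{i\in S_a}\sqrt{J_i}\sqrt{J_{S_a}}\le\frac{\beta_a\sqrt d}2J_{S_a}.$$
Summing over $a$, we find $|R|\le\frac12\beta\sqrt d\,J$. The first inequality of (3.2) follows, since $1+\frac12\beta\sqrt d=1/(2\alpha)$.

*Second inequality.* Let $\psi$ be a function with $\mathrm{osc}\,\psi\le2\beta+4$. For $s\in[0,1]$, let $V_s(\psi)$ be its variance under the probability measure proportional to $e^{s\psi}q_i$. The density of this measure with respect to $q_i$ lies in $[\kappa^{-1},\kappa]$. Hence
$$\kappa^{-1}V_0(\psi)\le V_s(\psi)\le\kappa V_0(\psi).$$

Apply this to $\psi_i$ and to $\psi_i^*=f_i^q-\ln q_i$. Since $V_s(\psi)$ is the second derivative of $s\mapsto\ln\int e^{s\psi}\mathrm dq_i$, we get
$$J_i=\alpha\int_0^\alpha V_s(\psi_i)\,\mathrm ds\ge\frac{\alpha^2}\kappa V_0(\psi_i),\qquad\mathcal{KL}(q_i\|q_i^r)=\int_0^1(1-s)V_s(\psi_i^*)\,\mathrm ds\le\kappa V_0(\psi_i^*).$$
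Moreover $\sqrt{V_0(\psi_i^*)}\le\sqrt{V_0(\psi_i)}+\eta$. Therefore
$$\sqrt{\mathcal{KL}(q_i\|q_i^r)}\le\kappa\Big(\frac{\sqrt{J_i}}\alpha+\eta\Big),$$
and the triangle inequality in $\mathbb R^N$ completes the proof. □
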